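# The Interior Proximal Step for Quasiconvex Polynomials Is NP-Hard for a Prescribed Parameter and Tractable for a Random One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior proximal methods for quasiconvex programming require, at each iteration, a global minimizer of $f+\lambda d(\cdot,y)$, a function that need not be quasiconvex. We study the cost of this step. For a prescribed $\lambda$, computing it to an accuracy given in binary is NP-hard, already for strongly quasiconvex polynomials of degree four. This holds for the Euclidean distance and for the usual first and second order entropy-like distances with $\varphi''(1)$ rational.

Now let $\lambda$ be drawn uniformly from an interval of relative length $\sigma\le1$. Let $f$ be a polynomial of degree $D$, quasiconvex on $\mathbb R^n$, and let $R$ be the gap between $f(y)$ and a known lower bound. For any closed convex distance with bounded level sets, a simple search finds a global $\varepsilon$-minimizer with probability at least $1-p$ by solving $O(D^8\log^3(3R/\varepsilon)/(\sigma p))$ convex programs. For the standard kernels this takes polynomial time. The same count holds, with a condition number in place of $D^8$, for quasiconvex functions with Lipschitz gradient and strongly convex distances.

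**Keywords:** Interior proximal methods, quasiconvex programming, NP-hardness, smoothed complexity.

## 1 Introduction

We are concerned with the problem

$$\text{(P)}\qquad \min\ f(x)\quad\text{s.t.}\quad x\ge0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is quasiconvex, a model that arises in consumer theory, location and fractional programming. An interior proximal method starts from $x^0>0$ and takes

$$x^{k+1}\in\arg\min\{f(x)+\lambda_k d(x,x^k)\}. \tag{1.2}$$

The algorithms A1, A2 and A3 of Brito, Oliveira, Lopes and da Cruz Neto [5] use, respectively, the distances

$$\sum_{i=1}^n y_i\varphi\Big(\frac{x_i}{y_i}\Big),\qquad \sum_{i=1}^n y_i^2\varphi\Big(\frac{x_i}{y_i}\Big),\qquad h(x)-h(y)-\langle\nabla h(y),x-y\rangle, \tag{1.3}$$

which come from convex programming [2, 21].

Convergence of (1.2) for quasiconvex $f$ is studied in [5, 6, 7, 19], an inexact method in [16], and strongly quasiconvex objectives in [9, 14]. This theory takes the iterates as given. For convex $f$ that is harmless, since the subproblem is convex. For quasiconvex $f$ the regularization can destroy the convexity of the level sets. So it is natural to ask whether one iteration can be carried out efficiently. The answer depends on whether $\lambda_k$ is prescribed.

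Theorem 4.1 shows that for a prescribed parameter, a single iteration is NP-hard to compute to high accuracy. The objective is a strongly quasiconvex quartic for which (P) itself is easy. The distance only needs the mild properties (D1) and (D2) of Section 2.

The analysis in [5], however, allows any bounded sequence of positive parameters, so they may be chosen at random. Theorem 4.2 shows that for most parameters a global $\varepsilon$-minimizer of the subproblem can be found with a number of convex programs polynomial in $\log(1/\varepsilon)$. For quasiconvex polynomials this number does not depend on the dimension, the distance or any condition number. There is also a version for objectives with Lipschitz gradient and strongly convex distances. Theorem 4.3 deduces a polynomial time algorithm for polynomials and the standard kernels.

To our knowledge, neither the hardness nor the tractability result was known. The closest hardness results are those of Pardalos and Vavasis [17], for quadratic programs with one negative eigenvalue, and Matsui [15], for products of two linear functions. There the combinatorial structure is carried by linear constraints. Here no constraint is active, and it must be carried by a globally quasiconvex polynomial. Our construction uses a deformed cube with geometric weights, in the spirit of [12]. It also shows that minimizing a strongly convex quartic minus the square of one variable is NP-hard, whereas convex polynomials can be minimized in polynomial time [18]. Recognizing quasiconvexity is NP-hard [1], but that is a separate matter, since here quasiconvexity is guaranteed.

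The positive result is a smoothed analysis [20] in which only one scalar is perturbed. Kelner and Nikolova [11] gave a smoothed analysis of low rank quasiconcave minimization over integral polytopes. The reduction to a search over one level is classical [13], and so is the fact that a random tilt separates the optimum from its competitors [3]. The new ingredient is Lemma 4.1, which bounds the total depth of the minima that can hide between the points of a grid.

Section 2 collects facts on the distances and constructs the quartic. Section 3 presents the search algorithm and shows that it is well defined. Section 4 contains the complexity results, and Section 5 concludes.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_\infty$ for the maximum norm, $\mathbf 1=(1,\dots,1)$ and $\mathbf e_1=(1,0,\dots,0)$. The letter $C$ denotes absolute constants. Running times refer to the Turing model, with rational numbers in binary and degrees in unary.

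## 2 Preliminary

**Definition 2.1** *A function $f:\mathbb R^n\to\mathbb R$ is quasiconvex if all the sets $K_s:=\{x: f(x)\le s\}$ are convex. It is strongly quasiconvex if, for some $\gamma>0$,*
$$f((1-\theta)x+\theta x')\le\max\{f(x),f(x')\}-\tfrac\gamma2\theta(1-\theta)\|x-x'\|^2\qquad\forall x,x'\in\mathbb R^n,\ \theta\in[0,1].$$

A differentiable quasiconvex function satisfies
$$f(x')<f(x)\ \Rightarrow\ \langle\nabla f(x),x'-x\rangle\le0. \tag{2.4}$$

We extend the distances (1.3) to the boundary of the orthant by lower semicontinuity, and by $+\infty$ outside it. We use two properties.

**(D1)** The function $d(\cdot,y):\mathbb R^n\to[0,\infty]$ is closed and convex, has bounded level sets, and vanishes at $y$.

**(D2)** $d(x,\mathbf 1)=\sum_i\varphi(x_i)$ for a fixed function $\varphi$, and there are rationals $\alpha,M>0$ such that
$$|\varphi(t)-\tfrac\alpha2(t-1)^2|\le M|t-1|^3\qquad\text{for }|t-1|\le\tfrac12 .$$

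Property (D1) holds for A1, A2 and A3. Every kernel admitted in [5] for A1 or A2 satisfies $\varphi(1)=0$, $\varphi''(1)>0$ and
$$\varphi''(1)(1-1/t)\le\varphi'(t)\le\varphi''(1)(t-1).$$
The two bounds differ by $\varphi''(1)(t-1)^2/t$, so (D2) holds whenever $\varphi''(1)$ is rational. For A3, (D2) holds if $h(x)=\sum_ih_0(x_i)$ with $h_0\in C^3(0,\infty)$ and $h_0''(1)$ a positive rational. The distance $\|x-y\|^2$ on $\mathbb R^n$ has both properties.

**Definition 2.2** *The standard kernels are $t\log t-t+1$, $\ t-1-\log t$ and $2(\sqrt t-1)^2$. A standard distance is the first one in (1.3) with a standard kernel, or the second one with a positive rational combination of a standard kernel and $(t-1)^2$.*

These include the logarithmic-quadratic distance and the Kullback–Leibler distance, which is also a Bregman distance.

**Lemma 2.1** (Markov's inequality) *If $P$ is a polynomial of degree at most $D$, then $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$. In particular, if $P([0,1])\subset[0,s]$, then $|P'|\le D^2s$ and $|P''|\le2D^4s$ on $[0,1]$.*

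**Proof:** See [4] for the first claim. Apply it to $P-s/2$ and to $P'$. □

**Lemma 2.2** *Let $S$ be a closed convex subset of a given ball, and let $v>0$ be rational. The central-cut ellipsoid method queries rational points $x$ with rational tolerances $\epsilon>0$. Suppose that every query is answered by a rational vector $a$ with $\|a\|_\infty=1$ and $\langle a,x'-x\rangle\le\epsilon$ for all $x'\in S$. Then, in oracle-polynomial time, the method encloses $S$ in an ellipsoid of volume at most $v$.*

**Proof:** See [10, Theorem 3.2.1]. □

We now construct the quartic. Given a graph with vertices $1,\dots,n$ and edge set $E$, put
$$\kappa=\frac1{15n^2},\qquad \delta=\frac{\kappa^2}{10^4n},\qquad c=\frac{\delta^{2n}}2,\qquad \eta=\frac{\kappa^2\delta^n}{8n^2}.$$
Let $A$ be the symmetric matrix with $A_{ii}=\delta^i$ and $A_{ij}=20\,\delta^{\max\{i,j\}}$ for $i\ne j$. With the convention $z_{n+1}=0$, define
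$$r_i(z)=z_i^2-1-\kappa z_{i+1},\qquad Q(z)=\sum_{ij\in E}(z_i+z_j)^2,\qquad F(z)=\langle Ar(z),r(z)\rangle+\eta Q(z). \tag{2.5}$$

The matrix $(\delta^{-(i+j)/2}A_{ij})$ has unit diagonal, and its off-diagonal row sums are at most $40\sqrt\delta/(1-\sqrt\delta)<1/2$. Hence
$$\langle Aw,w\rangle\ge\frac12\sum_i\delta^iw_i^2\qquad\forall w\in\mathbb R^n. \tag{2.6}$$

The off-diagonal entries of $A$ serve to confine the nonconvexity of $F$ to the first variable.

**Lemma 2.3** *For all $z,v\in\mathbb R^n$,*
$$\langle\nabla^2F(z)v,v\rangle\ge2c(1+\|z\|^2)\|v\|^2-v_1^2 .$$

**Proof:** Put $w_i=2z_iv_i-\kappa v_{i+1}$, with $v_{n+1}=0$. Since $Q$ is convex, (2.6) gives
$$\langle\nabla^2F(z)v,v\rangle\ge2\langle Aw,w\rangle+4\sum_i(Ar)_iv_i^2\ge\sum_i\big(\delta^iw_i^2+4(Ar)_iv_i^2\big). \tag{2.7}$$

Fix $i$ and let $a_j=A_{ij}/\delta^i$. Thus $a_j=20$ for $j<i$, $a_i=1$, and $a_j=20\delta^{j-i}$ for $j>i$. From $\kappa a_{j-1}z_j\le\frac12a_jz_j^2+\kappa^2a_{j-1}^2/(2a_j)$ we get
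$$\frac{(Ar)_i}{\delta^i}\ge\frac12\sum_ja_jz_j^2-\frac{\kappa^2}2\sum_{j\ge2}\frac{a_{j-1}^2}{a_j}-\sum_ja_j .$$
The ratio $a_{j-1}^2/a_j$ equals $1/(20\delta)$ for $j=i+1$ and is at most $400$ otherwise. So the subtracted terms total at most $500n+200n+20n$ if we only use $\kappa\le1$, and in fact at most $470n$, because $\kappa^2/(40\delta)=250n$. Moreover, $\sum_ja_jz_j^2$ is at least $z_i^2$ and at least $\delta^n\|z\|^2$. Therefore
$$4(Ar)_i\ge\delta^i\big(z_i^2+\delta^n\|z\|^2-1880n\big).$$

By the Cauchy–Schwarz inequality, $\kappa^2v_{i+1}^2=(2z_iv_i-w_i)^2\le5(z_i^2v_i^2+w_i^2)$. Since $\kappa^2/5=2000n\delta\le1$,
$$\sum_i\delta^i(w_i^2+z_i^2v_i^2)\ge2000n\sum_{i\ge2}\delta^iv_i^2\ge2000n\sum_{i\ge1}\delta^iv_i^2-v_1^2 .$$
So the right side of (2.7) is at least $\sum_i\delta^i(120n+\delta^n\|z\|^2)v_i^2-v_1^2$, which proves the lemma. □

**Lemma 2.4** *The following hold.*

(i) *$F\ge0$, and $F(z)\ge c\|z\|_\infty^4$ whenever $\|z\|_\infty\ge2$.*

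(ii) *There is $z^*$ with $\|z^*\|_\infty\le2$ and $F(z^*)+\eta<1$ that has the following property. If $F(z)\le F(z^*)+\eta$, then $|z_i|\ge4/5$ for all $i$, and the signs of the $z_i$ define a maximum cut.*

**Proof:** (i) By (2.6), $F\ge\frac12\delta^n\|r\|^2$. If $|z_i|=\|z\|_\infty\ge2$, then $r_i(z)\ge z_i^2/2$. It remains to note that $c\le\delta^n/8$.

(ii) Suppose $\|r(z)\|_\infty\le\kappa$. Backward induction on $i$ gives $|z_i|\le2$ and $|z_i^2-1|\le3\kappa$. So the sign vector $\xi$ of $z$ satisfies
$$\|z-\xi\|_\infty\le3\kappa\le\tfrac15,\qquad |Q(z)-Q(\xi)|\le30\kappa|E|\le1. \tag{2.8}$$

For a sign vector $\xi$, the value $Q(\xi)$ is four times the number of uncut edges. Let $\xi^*$ minimize it, with value $Q^*\le2n^2$. Define $z_i^*=\xi_i^*\sqrt{1+\kappa z^*_{i+1}}$ for $i=n,\dots,1$. Then $r(z^*)=0$, and (2.8) gives
$$F(z^*)+\eta\le\eta(Q^*+2)\le4n^2\eta<1 .$$

If $F(z)\le F(z^*)+\eta$, then $\|r(z)\|^2\le8n^2\eta/\delta^n=\kappa^2$ and $Q(z)\le Q^*+2$. By (2.8), $Q(\xi)\le Q^*+3$, and hence $Q(\xi)=Q^*$. □

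## 3 Algorithm

Fix the current iterate $y$ and write $d(x)=d(x,y)$. We want to solve
$$(\mathrm S_\lambda)\qquad\min\ f(x)+\lambda d(x), \tag{3.9}$$
where $\lambda\in[\lambda_0,2\lambda_0]$ and $\lambda_0>0$ is given. An *$\varepsilon$-solution* is a point whose value is within $\varepsilon$ of the global minimum. We assume (D1) and the following.

**(H1)** A number $\beta$ is known with $f>\beta$ on the domain of $d$.

**(H2)** $f$ is continuously differentiable and quasiconvex on $\mathbb R^n$.

Put $R=f(y)-\beta$ and
$$V(t)=\inf\{d(x): x\in K_t\}. \tag{3.10}$$
Problem (3.10) is a convex program: it asks for the projection of $y$ onto $K_t$ in the distance $d$.

A *level oracle* with accuracy $\zeta$ receives $t$ and returns either nothing or a point $x(t)$ with $f(x(t))\le t+\zeta$. When $\lambda V(t)\le R$, it must return a point, and this point must also satisfy $\lambda d(x(t))\le\lambda V(t)+\zeta$. The *score* of $t$ is $t+\lambda d(x(t))$, or $+\infty$ if nothing is returned.

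**Algorithm B** (beam search over the levels)

*Initialization:* Choose integers $J,N\ge1$. Set $\Delta_j=R2^{-j}$, $\zeta=R4^{-J}$, $B_0=\{f(y)\}$ and $x(f(y))=y$.

*Iterative step:* For $j=1,\dots,J$, call the oracle at the levels $t-\Delta_j$ with $t\in B_{j-1}$. Let $B_j$ consist of the $2N+1$ levels of smallest score in $B_{j-1}\cup(B_{j-1}-\Delta_j)$, or of all these levels if there are fewer.

*Output:* The point $x(t)$ for a level $t\in B_J$ of smallest score.

**Proposition 3.1** *Assume (D1), (H1) and (H2).*

(i) *Problem $(\mathrm S_\lambda)$ has a solution. Every solution satisfies $\beta<f(x)\le f(y)$ and $\lambda d(x)\le R$.*

(ii) *Algorithm B returns a point after at most $(2N+1)J$ oracle calls.*

(iii) *If $f$ is a polynomial, $d$ is a standard distance and the data are rational, then a level oracle returning positive points can be implemented in polynomial time.*

**Proof:** (i) The objective is closed and has bounded level sets. The bounds follow by comparison with $y$.

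(ii) The smallest score is finite in $B_0$ and never increases. Each step makes at most $2N+1$ calls.

(iii) We may assume that $f$ is not constant. The $i$th summand of $d$ is convex, vanishes at $y_i$ and has a known positive value at $2y_i$. So we can compute $\rho$ such that $\lambda_0d(x)\le2R$ implies $x\in[0,\rho]^n$. The partial derivatives of $f$ and $d$ have computable upper bounds on $(0,\rho+1]^n$. Hence we can compute $\rho'\in(0,1/2)$ such that adding a vector of $[\rho',2\rho']^n$ to a point of $[0,\rho]^n$ increases $f$ and $\lambda d$ by at most $\zeta/4$. These numbers have polynomial size.

For $v\ge\zeta/4$, let
$$S_v=\{x\in[\rho',\rho+1]^n: f(x)\le t+\zeta,\ \lambda d(x)\le v\}.$$
If $\lambda V(t)\le R$ and $v\ge\lambda V(t)+\zeta/4$, this convex set contains a cube of side $\rho'$. We run the method of Lemma 2.2 on $S_v$ and treat a query $x$ as follows.

If $x$ is outside the box, a coordinate vector separates it.

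If $f(x)>t+\zeta$, take a rational point $w$ with $\nabla f(w)\ne0$. Such a point is found by fixing the variables one at a time in $\{0,\dots,\deg f\}$. Let $a$ be the nonzero coefficient of lowest order of the vector polynomial $\theta\mapsto\nabla f(x+\theta(w-x))$. Apply (2.4) at $x+\theta(w-x)$ and let $\theta\downarrow0$. This gives $\langle a,x'-x\rangle\le0$ on $S_v$.

Otherwise, evaluating $\lambda d(x)$ to within $\zeta/8$ certifies either $\lambda d(x)\le v+\zeta/4$ or $\lambda d(x)>v$. In the first case we stop and accept $x$. In the second, $\nabla d(x)$ separates. Since $\lambda\langle\nabla d(x),x-y\rangle\ge\lambda d(x)>\zeta/4$, the normalized gradient can be approximated in polynomial time.

By Lemma 2.2, a point is accepted in polynomial time whenever $S_v$ contains the cube. Bisection on $v\in[\zeta/4,R+\zeta/4]$, down to length $\zeta/2$, gives the required point. □

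## 4 Complexity Analysis

We first treat a prescribed parameter.

**Theorem 4.1** *Fix a distance satisfying (D1) and (D2), a rational $\lambda_0>0$, and $y=\mathbf 1$. From a graph one can compute, in polynomial time, a strongly quasiconvex rational polynomial $f$ of degree four, a strict lower bound $\beta$ for $f$ on $\mathbb R^n$, and rationals $\varepsilon,\sigma>0$ with the following property. For every $\lambda\in[\lambda_0,(1+\sigma)\lambda_0]$, a maximum cut can be read off from any $\varepsilon$-solution of $(\mathrm S_\lambda)$, and from any point within distance $\varepsilon$ of an exact solution.*

*In particular, computing one iteration of (1.2) to an accuracy given in binary is NP-hard.*

**Proof:** Let $F$ be given by (2.5), and let $\mathcal B=\{z:\|z\|\le1/c\}$. From the coefficients of $F$, compute a rational $G\ge1$ with $\|\nabla F(z)-cz\|\le G$ on $\mathcal B$. Put $T=2G/c^2$, $K=cT$ and
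$$g(z)=F(z)-\tfrac c2\|z-T\mathbf e_1\|^2 .$$

We claim that $g$ is strongly quasiconvex. By Lemma 2.3,
$$\langle\nabla^2g(z)v,v\rangle\ge(c+2c\|z\|^2)\|v\|^2-v_1^2,$$
which is at least $c\|v\|^2$ outside $\mathcal B$. On $\mathcal B$ we have $\|\nabla g-K\mathbf e_1\|\le G$, so $\langle\nabla g,v\rangle^2\ge\frac12K^2v_1^2-G^2\|v\|^2$. Hence, on $\mathcal B$,
$$\langle\nabla^2g\,v,v\rangle+\frac2{K^2}\langle\nabla g,v\rangle^2\ge\Big(c-\frac{2G^2}{K^2}\Big)\|v\|^2\ge\frac c2\|v\|^2 .$$
Choose a convex $\psi\in C^2(\mathbb R)$ that equals $\exp(2s/K^2)$ on the compact interval $g(\mathcal B)$ and whose derivative stays between two positive constants. Since $\nabla^2(\psi\circ g)=\psi'\nabla^2g+\psi''\nabla g\nabla g^{\mathsf T}$, the function $\psi\circ g$ is strongly convex. The derivative of $\psi^{-1}$ has a positive lower bound, so the claim follows.

By Lemma 2.4(i),
$$g(z)\ge c\|z\|_\infty^2(\|z\|_\infty^2-2n)\ge1\qquad\text{if }\|z\|_\infty\ge T, \tag{4.11}$$
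and $g\ge-2nT^2$ elsewhere. Now put
$$\omega=\min\Big\{\frac1{4T},\frac{\alpha\eta}{64nMT^3}\Big\},\quad \Theta=\frac{\lambda_0\alpha\omega^2}c,\quad \sigma=\frac\eta{24nT^2},\quad \varepsilon=\frac12\min\{\Theta\eta,\omega\},$$
and define
$$f(x)=\Theta g(z),\qquad\text{where } x=\mathbf 1+\omega(z-T\mathbf e_1).$$
Then $f$ is a strongly quasiconvex quartic with $f>\beta:=-3nT^2\Theta$. All these numbers have polynomial size.

If $\|z\|_\infty\le T$, then $|x_i-1|\le2\omega T\le1/2$, and (D2) gives
$$\Big|\frac{\lambda_0d(x)}\Theta-\frac c2\|z-T\mathbf e_1\|^2\Big|\le\frac{8nM\omega T^3}\alpha\le\frac\eta8 .$$
In particular $\lambda_0d(x)/\Theta\le3nT^2$. Thus, for $\lambda\in[\lambda_0,(1+\sigma)\lambda_0]$,
$$\Big|\frac{f(x)+\lambda d(x)}\Theta-F(z)\Big|\le\frac\eta4\qquad\text{if }\|z\|_\infty\le T. \tag{4.12}$$

Let $x$ be an $\varepsilon$-solution. Using (4.12) at $z^*$, we get
$$\frac{f(x)+\lambda d(x)}\Theta\le F(z^*)+\frac{3\eta}4<1 .$$
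Since $d\ge0$, (4.11) forces $\|z\|_\infty\le T$. Then (4.12) gives $F(z)\le F(z^*)+\eta$. By Lemma 2.4(ii), the signs of $z$ define a maximum cut and $|z_i|\ge4/5$. Moving $x$ by at most $\varepsilon\le\omega/2$ does not change these signs. Finally, finding a maximum cut is NP-hard [8]. □

For these instances the minimizer of $f$ lies in $[1/2,3/2]^n$, and the ellipsoid method solves (P) to any accuracy in polynomial time. So, unless P = NP, one proximal step is harder than the problem it is meant to solve. Among polynomials bounded below on $\mathbb R^n$, four is the least degree at which the step can be nonconvex, because quasiconvex quadratics on $\mathbb R^n$ are convex [1].

We turn to a random parameter, under either of the following assumptions.

**(H3)** $f$ is a polynomial of degree at most $D$, where $D\ge1$. In this case put $\Gamma=D^8$.

**(H4)** $\nabla f$ is $\ell$-Lipschitz on $\mathbb R^n$, and $d$ is strongly convex with modulus $m$ on $\{\lambda_0d\le R\}$. In this case put $\Gamma=1+\ell/(\lambda_0m)$.

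It is convenient to use $\mu=1/\lambda\in[\mu_0,2\mu_0]$, where $\mu_0=1/(2\lambda_0)$. For each $\mu$ fix a minimizer $x_\mu$ of $d+\mu f$. Let $\Psi(\mu)$ be the minimum value and $\tau(\mu)=f(x_\mu)$. Adding the optimality inequalities for two parameters shows that $\tau$ is nonincreasing. Also,
$$V(s)+\mu s\ge\Psi(\mu)\qquad\forall s\in\mathbb R. \tag{4.13}$$

Fix $j\ge1$ and write $\Delta=\Delta_j$. For $s$ in the grid $\mathcal T_j=\{\beta+\Delta,\dots,\beta+2^j\Delta\}$, define
$$M_s=\{\mu\in[\mu_0,2\mu_0]: s-\Delta<\tau(\mu)\le s\},\qquad e(s)=\sup_{\mu\in M_s}\{V(s)+\mu s-\Psi(\mu)\},$$
with $e(s)=0$ if the interval $M_s$ is empty. Thus $e(s)$ is the loss caused by rounding an optimal level up to $s$. For $\mu\in M_s$ we have $V(s)\le d(x_\mu)$, so
$$0\le V(s)+\mu s-\Psi(\mu)\le\mu(s-\tau(\mu))\le2\mu_0\Delta. \tag{4.14}$$
The next lemma says that all $2^j$ losses together exceed this bound for a single loss only by a factor $O(\Gamma j)$.

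**Lemma 4.1** *Assume (D1), (H1), (H2), and either (H3) or (H4). Then*
$$\sum_{s\in\mathcal T_j}e(s)\le C\,\Gamma j\mu_0\Delta .$$

**Proof:** Take grid points $s_1<\dots<s_\nu$ and parameters $\mu_i\in M_{s_i}$, $i=1,\dots,\nu$. Write $x^i=x_{\mu_i}$, $\tau_i=f(x^i)$ and $e_i=V(s_i)+\mu_is_i-\Psi(\mu_i)$. It suffices to bound $\sum e_i$. We discard the indices with $e_i=0$. By (4.14),
$$\tau_1<s_1<\tau_2<s_2<\dots<\tau_\nu<s_\nu .$$

*Step 1: reduction to blocks.* A *block* is an index set $I=\{i: a+L\le\tau_i\le a+2L\}$, where
$$[a,a+3L]\subset[\tau_1,\tau_\nu],\qquad L\ge8\Gamma\Delta .$$
Consider the lengths $L=(\tau_\nu-\tau_1)/(3\cdot2^l)$, $l=0,1,\dots$, that are at least $8\Gamma\Delta$. For each of them take $a=\tau_1$ and $a=\tau_\nu-3L$. This gives at most $2j$ blocks.

These blocks contain every index, except some for which $\tau_i$ is within $16\Gamma\Delta$ of $\tau_1$ or $\tau_\nu$. There are $O(\Gamma)$ such indices, and by (4.14) they contribute $O(\Gamma\mu_0\Delta)$. It remains to prove that $\sum_{i\in I}e_i\le C\Gamma\mu_0\Delta$ for a nonempty block $I$. Note that $\nu\notin I$.

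*Step 2: comparison of two minimizers.* For each $s\in\{s_i:i\in I\}$ we will choose a finite convex function $\gamma_s$ such that $K_s=\{\gamma_s\le0\}$ and $\gamma_s<0$ wherever $f<s$. Put
$$b_k(s)=\frac{\tau_k-s}{\gamma_s(x^k)}>0 .$$
Let $i\in I$, $k>i$ and $s=s_i$. Write $u_i=-\gamma_s(x^i)>0$ and $u=\gamma_s(x^k)>0$. By convexity of $\gamma_s$, the point $(ux^i+u_ix^k)/(u+u_i)$ lies in $K_s$. Convexity of $d$ and (4.13) then give
$$u\,(V(s)-d(x^i))\le u_i\,(d(x^k)-V(s))\le-u_i\mu_k(\tau_k-s).$$
Since $e_i=V(s)-d(x^i)+\mu_i(s-\tau_i)$, it follows that
$$0\le e_i\le u_i\big(\mu_ib_i(s_i)-\mu_kb_k(s_i)\big). \tag{4.15}$$
Taking $k=\nu$, we obtain
$$b_i(s_i)\ge\tfrac12b_\nu(s_i). \tag{4.16}$$
Let $b_*$ and $b^*$ be the least and the greatest of the numbers $b_i(s_i)$, $i\in I$. Then $u_i=(s_i-\tau_i)/b_i(s_i)\le\Delta/b_*$.

*Step 3: telescoping.* We will also find $H\ge0$ and, for each $i\in I$, a number $\hat b_i$ and a function $q_i$ on $[-u_i,\infty)$ such that
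$$q_i(-u_i)=s_i,\qquad |q_i(u)-\tau_i+\hat b_iu|\le\tfrac H2u^2,\qquad \big[u>0,\ q_i(u)\le s\big]\Rightarrow\gamma_s(x^i)\le u. \tag{4.17}$$
The first two conditions give
$$|b_i(s_i)-\hat b_i|\le Hu_i/2. \tag{4.18}$$
We claim that, if $i-1,i\in I$, then
$$b_i(s_i)-b_i(s_{i-1})\le2H(s_i-s_{i-1})/b_*. \tag{4.19}$$

Write $b=b_i(s_i)$ and $\tilde b=b-H(s_i-s_{i-1})/b$. If $\tilde b\le b/2$, then $b$ itself is at most the right side of (4.19). Otherwise put $u=(\tau_i-s_{i-1})/\tilde b$. Then $u+u_i\le2(s_i-s_{i-1})/b$, and (4.17) and (4.18) yield
$$\frac{\tau_i-q_i(u)}u\ge b-\frac H2(u+u_i)\ge\tilde b .$$
So $q_i(u)\le s_{i-1}$. Hence $\gamma_{s_{i-1}}(x^i)\le u$ and $b_i(s_{i-1})\ge\tilde b$, which proves (4.19).

Now sum (4.15) with $k=i+1$, using $u_i\le\Delta/b_*$. The levels $s_i$, $i\in I$, lie in an interval of length $2L$, so (4.19) gives
$$\sum_{i\in I}e_i\le\frac\Delta{b_*}\Big(2\mu_0b^*+\sum_{i-1,\,i\in I}\mu_i\big(b_i(s_i)-b_i(s_{i-1})\big)\Big)\le2\mu_0\Delta\Big(\frac{b^*}{b_*}+\frac{4HL}{b_*^2}\Big). \tag{4.20}$$
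It remains to choose $\gamma_s$ and $q_i$ so that the last bracket is $O(\Gamma)$.

*Step 4: the case (H3).* Let $w$ minimize $d$ on $K_a$. It exists, with $d(w)$ finite, because $a\ge\tau_1$. After translating the space and the values of $f$, we may assume $w=0$ and $a=0$.

Let $k\in I\cup\{\nu\}$. By (4.13), $d(x^k)<V(0)=d(0)$. Hence, for $0<\theta\le1$, we have $d(\theta x^k)<V(0)$ and therefore $f(\theta x^k)>0$. By continuity $f(0)=0$. Quasiconvexity now shows that $\theta\mapsto f(\theta x^k)$ is nondecreasing on $[0,\infty)$. Being a nonconstant polynomial, it increases strictly from $0$ to $\infty$.

Let $1+\gamma_s$ be the Minkowski gauge of $K_s$, a closed convex set with $0$ in its interior. By Lemma 2.1, $f(\theta x^\nu)\le D^2\tau_\nu\theta$ on $[0,1]$, so $1+\gamma_s(x^\nu)\le D^2\tau_\nu/s$. Since $\tau_\nu\ge3L$ and $L\le s_i\le17L/8$,
$$b_\nu(s_i)\ge\frac{s_i}{D^2}\Big(1-\frac{s_i}{3L}\Big)\ge\frac L{2D^2}.$$
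By (4.16), $b_*\ge L/(4D^2)$. Consequently $u_i\le4D^2\Delta/L\le1/2$.

Take $q_i(u)=f(x^i/(1+u))$ and $\hat b_i=-q_i'(0)$. The polynomial $P(\theta)=f(\theta x^i/(1-u_i))$ maps $[0,1]$ onto $[0,s_i]\subset[0,3L]$, and $q_i(u)=P\big(\frac{1-u_i}{1+u}\big)$. For $u\ge-u_i$, Lemma 2.1 gives
$$|q_i'(u)|\le\frac{3D^2L}{1+u}\le6D^2L,\qquad |q_i''(u)|\le\frac{6D^4L+6D^2L}{(1+u)^2}\le48D^4L .$$
So (4.17) holds with $H=48D^4L$. By the mean value theorem, $b^*\le6D^2L$. The bracket in (4.20) is therefore at most $24D^4+3072D^8$.

*Step 5: the case (H4).* Let $\gamma_s$ be the signed distance to the boundary of $K_s$, negative inside. It is convex because $K_s$ is convex, nonempty and different from $\mathbb R^n$. Let $q_i(u)$ be the minimum (if $u\ge0$) or the maximum (if $u<0$) of $f$ on the closed ball of radius $|u|$ about $x^i$. Then (4.17) holds with $\hat b_i=\|\nabla f(x^i)\|$ and $H=\ell$.

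For $i<k$, the midpoint of $x^i$ and $x^k$ lies in $K_{\tau_k}$, so $d$ is at least $d(x^k)$ there. Strong convexity and the optimality of $x^i$ give
$$\frac m8\|x^i-x^k\|^2\le\frac{d(x^i)-d(x^k)}2\le\mu_0(\tau_k-\tau_i). \tag{4.21}$$
For $i\in I$ we have $\gamma_{s_i}(x^\nu)\le\|x^\nu-x^i\|$ and $\tau_\nu-s_i\ge(\tau_\nu-\tau_i)/2\ge L/2$. With (4.16) and (4.21), this yields $b_*^2\ge mL/(128\mu_0)$. By (4.18) and (4.21),
$$b^*-b_*\le\ell\sqrt{8\mu_0L/m}+\ell\Delta/b_* .$$
So the bracket in (4.20) is at most $1+(32+128+512)\ell\mu_0/m=O(\Gamma)$. □

**Theorem 4.2** *Assume (D1), (H1), (H2), and either (H3) or (H4). There is a set $Z$, a union of at most $2^{J+2}$ intervals of total length at most*
$$C\lambda_0\,\Gamma J^2/N,$$
*such that for every $\lambda\in[\lambda_0,2\lambda_0]\setminus Z$, Algorithm B returns a $3R2^{-J}$-solution of $(\mathrm S_\lambda)$.*

*Consequently, let $0<\varepsilon\le R$ and $\sigma,p\in(0,1]$, and let $\lambda$ be uniform in $[\lambda_0,(1+\sigma)\lambda_0]$. With probability at least $1-p$, an $\varepsilon$-solution is found using*
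$$O\Big(\frac\Gamma{\sigma p}\log^3\frac{3R}\varepsilon\Big)$$
*calls to the level oracle.*

**Proof:** For $1\le j\le J$ and $s\in\mathcal T_j$, put
$$w_s=\frac{e(s)+4\mu_0\zeta}{N\Delta_j}.$$
Call $\mu\in M_s$ *bad at stage $j$* if $\mu-w_s$ or $\mu+w_s$ lies outside $M_s$. The bad points of $M_s$ are covered by two intervals of length $w_s$. Lemma 4.1 and the inequality $2^j\zeta\le\Delta_j$ give $\sum_sw_s\le C\Gamma j\mu_0/N$. Let $Z$ be the image under $\mu\mapsto1/\mu$ of all these intervals, taken inside $[\mu_0,2\mu_0]$. Since this map is $4\lambda_0^2$-Lipschitz there, $Z$ has the stated size.

Suppose that $\mu$ is not bad at any stage. Let $s^j$ be the least point of $\mathcal T_j$ with $s^j\ge\tau(\mu)$, and let $s^0=f(y)\in B_0$. We prove by induction that $s^j\in B_j$.

The level $s=s^j$ equals $s^{j-1}$ or $s^{j-1}-\Delta_j$, so it is a candidate at stage $j$. Since $\lambda V(s)\le\lambda d(x_\mu)\le R$, its score is at most $s+\lambda V(s)+\zeta$. Let $t$ be a candidate whose score does not exceed that of $s$. Then
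$$d(x(t))+\mu(t+\zeta)\le\Psi(\mu)+e(s)+2\mu\zeta\le\Psi(\mu)+N\Delta_jw_s .$$
On the other hand, $f(x(t))\le t+\zeta$. So for $\mu'=\mu\pm w_s$,
$$d(x(t))+\mu'(t+\zeta)\ge\Psi(\mu')\ge\Psi(\mu)+(\mu'-\mu)\tau(\mu').$$
Subtracting, we get $(\mu'-\mu)(\tau(\mu')-t-\zeta)\le N\Delta_jw_s$. Both values of $\mu'$ lie in $M_s$, and therefore
$$s-(N+1)\Delta_j<t+\zeta\le s+N\Delta_j .$$
At most $2N+1$ points $t\in\mathcal T_j$ satisfy this, $s$ included. So $s\in B_j$, however ties are broken.

Finally, the value of the output exceeds its score by at most $\zeta$. Hence it is at most
$$s^J+\lambda V(s^J)+2\zeta\le f(x_\mu)+\lambda d(x_\mu)+\Delta_J+2\zeta ,$$
and $\Delta_J+2\zeta\le3R2^{-J}$. For the last assertion, take $J=\lceil\log_2(3R/\varepsilon)\rceil$ and $N=\lceil C\Gamma J^2/(\sigma p)\rceil$. □

The next result passes to the Turing model and approximates the exact iterate itself.

**Theorem 4.3** *Fix a standard distance. There is a randomized algorithm with the following properties.*

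(i) *Its input is a rational polynomial $f$ that is quasiconvex on $\mathbb R^n$, a rational $\beta$ as in (H1), and rational $y>0$, $\lambda_0>0$ and $\varepsilon,\sigma,p\in(0,1)$.*

(ii) *It draws $\lambda$ uniformly from a grid in $[\lambda_0,(1+\sigma)\lambda_0]$ and returns a rational point $x>0$. With probability at least $1-p$, this point is an $\varepsilon$-solution of $(\mathrm S_\lambda)$ and lies within distance $\varepsilon$ of every exact solution.*

(iii) *Its running time is polynomial in the input size, $1/\sigma$ and $1/p$. In particular, it is polynomial in $\log(1/\varepsilon)$.*

*Unless $\mathrm{NP}\subset\mathrm{BPP}$, the quantity $1/\sigma$ in (iii) cannot be replaced by $\log(1/\sigma)$.*

**Proof:** The standard kernels have positive decreasing second derivatives. So $d$ is strongly convex on $\{\lambda_0d\le2R\}\subset[0,\rho]^n$, with a computable modulus $m$ of polynomial size. Let $l\ge1$ be an integer, and put $\varepsilon_0=R8^{-l}$ and $w=\lambda_04^{-l}$.

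The function $U(\lambda)=d(x_{1/\lambda})$ is nonincreasing and maps $[\lambda_0,2\lambda_0]$ into $[0,R/\lambda_0]$. Split this range into $2^l$ equal cells. Their preimages are intervals. Let $Z'$ consist of the points of each preimage that are within $w$ of one of its ends. It is a union of at most $2^{l+1}$ intervals, of total length at most $2^{1-l}\lambda_0$.

Let $\lambda\notin Z'$, and let $x$ be an $\varepsilon_0$-solution. As in the previous proof, $(\lambda'-\lambda)(U(\lambda')-d(x))\le\varepsilon_0$ for $\lambda'=\lambda\pm w$. So $d(x)$ is within $R2^{-l}/\lambda_0$ of the cell containing $U(\lambda)$. Any two $\varepsilon_0$-solutions $x,x'$ therefore satisfy $|d(x)-d(x')|\le3R2^{-l}/\lambda_0$.

Say $f(x')\le f(x)$. At the midpoint of $x$ and $x'$, the function $f$ is at most $f(x)$, so $d$ is at least $d(x)-\varepsilon_0/\lambda$. Strong convexity gives
$$\|x-x'\|^2\le\frac8m\Big(\frac{\varepsilon_0}{\lambda}+\frac{|d(x)-d(x')|}2\Big)\le\frac{24R\,2^{-l}}{\lambda_0m}.$$

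Choose the least $l$ for which this bound is at most $\varepsilon^2$, $\varepsilon_0\le\varepsilon$ and $2^{1-l}\le\sigma p/3$. It is polynomially bounded. Put $J=3l+2$, so that $3R2^{-J}\le\varepsilon_0$. Choose $N=O(D^8J^2/(\sigma p))$ so that the set $Z$ of Theorem 4.2 has length at most $\sigma p\lambda_0/3$.

The set $Z\cup Z'$ is a union of at most $2^{J+3}$ intervals, of total length at most $2\sigma p\lambda_0/3$. It therefore contains at most a fraction $p$ of any equally spaced grid of $[\lambda_0,(1+\sigma)\lambda_0]$ with at least $3\cdot2^{J+3}/p$ points. Draw $\lambda$ from such a grid, using polynomially many random bits, and run Algorithm B. Theorem 4.2 and Proposition 3.1 give (ii) and (iii), except that the scores may be irrational. To handle this, call the oracle with accuracy $\zeta/2$ and round each score upward by at most $\zeta/2$. The score of $t$ is then still at least $t+\lambda d(x(t))$, and at most $t+\lambda V(t)+\zeta$ when $\lambda V(t)\le R$. These are the only facts about scores used in the proof of Theorem 4.2.

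The final assertion follows from Theorem 4.1, since standard distances satisfy (D2) and the number $\sigma$ there has polynomial size. □

## 5 Conclusions and future work

We have studied the cost of the global subproblem on which proximal methods for quasiconvex programming rely. With a prescribed parameter, solving it to high accuracy is NP-hard for strongly quasiconvex quartics, for every distance satisfying (D1) and (D2). If the parameter is perturbed at random by an inverse polynomial relative amount, the same task takes polynomial time for the standard distances and all quasiconvex polynomials with a known lower bound on the orthant. Under (H3), Theorem 4.2 requires only (D1) of the distance, so it also covers nonsmooth regularizers and closed convex constraints containing $y$.

The reduction uses numbers with polynomially many digits, so it does not establish strong NP-hardness. Algorithm B does not certify that its parameter lies outside the exceptional set. Our results concern one iteration, and we have not studied the accumulation of errors along an infinite run. It would be interesting to know whether a good parameter can be found deterministically, and whether Theorem 4.2 extends to functions that are quasiconvex only on the orthant.
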